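# Tight Oracle Trade-offs for Composite Nonconvex–Concave Saddle Point Problems under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding methods aim to call each part of a composite operator only as often as its own Lipschitz constant requires. We show that under the Minty condition this aim cannot be met, and we determine what replaces it for nonconvex–concave problems. Consider an unconstrained saddle point problem with operator $P+Q$ and a Minty solution within distance $D$ of the start. Here $P$ is $L_p$-Lipschitz and comes from a nonconvex–concave function, $Q$ is $L_q$-Lipschitz and monotone, and $L_q\le L_p$. Put $A=L_pD/\varepsilon$ and $B=L_qD/\varepsilon$. For sufficiently small $\varepsilon$, and up to absolute constants, a randomized method can reach residual $\varepsilon$ in all dimensions with $N_P$ and $N_Q$ calls if and only if $N_P\ge A^2$, $N_Q\ge B^2$ and $N_P^2N_Q\ge A^5B$. For deterministic methods the last condition becomes $N_P^4N_Q\ge A^{10}$. Extragradient Sliding lies at one end of the deterministic curve. A single family of methods attains both curves without logarithmic factors.

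## 1 Introduction

Non-monotone variational inequalities arise in games and adversarial learning, and they are intractable without further structure. A standard remedy is the Minty condition. Under it, the Extragradient method [2] finds a point where an $L$-Lipschitz operator has norm at most $\varepsilon$ in $O(L^2D^2/\varepsilon^2)$ calls [3], where $D$ bounds the initial distance to a Minty solution.

When the operator is a sum $R=P+Q$, calls to the two parts may have different prices. Sliding methods count them separately, and in convex and monotone problems they often make each count depend on one Lipschitz constant only [4, 5, 6]. Emelyanov, Tikhomirov, Beznosikov and Gasnikov [1] carried this idea to the Minty setting. For monotone $Q$, their Extragradient Sliding calls $P$ only $O(L_p^2D^2/\varepsilon^2)$ times.

Their method calls $Q$ in every iteration, however small $L_q$ is. Their test problems suggest looking at exactly this regime, since each is a loss plus a quadratic regularizer. In the adversarial logistic regression problem, moreover, the loss has the right curvature in one block of variables only. We ask how many calls of $Q$ can be saved for losses with such one-sided curvature, and at what price in calls of $P$.

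The closest lower bounds that we know concern nonconvex–concave problems with a single oracle and no Minty condition. There, approximate first-order stationarity in both blocks is reached in $\tilde O(\varepsilon^{-5/2})$ calls [7, 8], and lower bounds were obtained recently [9, 10]. These bounds do not transfer directly, because the Minty condition reduces the single-oracle complexity to $O(\varepsilon^{-2})$.

**Our contribution.** Let the loss be concave in the maximized variable, let $L_q\le L_p$, and assume the Minty condition. We find all Pareto-optimal dimension-independent budgets, up to absolute constants. They are indexed by $t\in[1,L_p/L_q]$. For randomized methods and $\varepsilon\le cL_qD$ they are
$$
(N_P,N_Q)\asymp\Big(\sqrt t\,L_p^2,\ \frac{L_pL_q}{t}\Big)\frac{D^2}{\varepsilon^2}.
$$
For deterministic methods and $\varepsilon\le cL_q^2D/L_p$ they are
$$
(N_P,N_Q)\asymp\Big(\sqrt t\,L_p^2,\ \frac{L_p^2}{t^2}\Big)\frac{D^2}{\varepsilon^2}.
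$$
The method of [1] is the point $t=1$ of the second curve. Its number of $Q$ calls can be divided by $(L_p/L_q)^2$, but only by multiplying the number of $P$ calls by $\sqrt{L_p/L_q}$. The lower bounds place no span or boundedness restriction on the queries. The hard instances satisfy the assumptions of [1], so the lower bounds also hold for the whole class studied there.

Several tools are borrowed. The outer loop is a variance-reduced form of Tseng's method [11] in the style of Alacaoglu and Malitsky [12]. The inner loop combines proximal steps with dual acceleration, as in [7, 8]. The lower bounds use the chains of Carmon et al. [13], linear chains inserted between their links as in [14, 15, 16], and flattening with random rotation as in [17]. The main new ingredient is a long nonconvex–concave chain whose violation of the Minty condition is bounded independently of the number of links. We give two ways for a weak operator $Q$ to repair this violation without being detected.

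**Notation.** Norms are Euclidean. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. For $f(y,z)$ we write $\mathsf Ff=(\nabla_yf,-\nabla_zf)$. The letters $c,C$ and the symbols $O,\Omega,\lesssim,\asymp$ refer to positive absolute constants.

## 2 Problem setting

We study the problem
$$
\min_y\max_z\ [\,p(y,z)+q(y,z)\,],\qquad x=(y,z),\quad P=\mathsf Fp,\quad Q=\mathsf Fq,\quad R=P+Q,
$$
on finite-dimensional spaces, starting from the origin. The goal is a point with $\|R(x)\|\le\varepsilon$.

**Assumption 1.** $R$ has a *Minty point* $x^*$ with $\|x^*\|\le D$, that is, $\langle R(x),x-x^*\rangle\ge0$ for all $x$.

**Assumption 2.** The function $q$ is $L_q$-smooth and convex–concave.

**Assumption 3.** The function $p$ is $L_p$-smooth and concave in $z$.

These are the assumptions of [1] for saddle point problems, with concavity of $p$ in $z$ added. A loss that is convex in $y$ instead is covered by changing signs and exchanging the blocks. Unless stated otherwise, $0<L_q\le L_p$, and we put
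$$
A=L_pD/\varepsilon,\qquad B=L_qD/\varepsilon .
$$

A *method* knows $L_p,L_q,D,\varepsilon$ and the dimensions. It chooses each oracle, each query point and its output as measurable functions of earlier answers and, if randomized, of a random seed. A pair of integers $(N_P,N_Q)$ is *achievable* if, in every dimension, some method solves every instance with probability at least $2/3$ while never exceeding $N_P$ calls of $P$ and $N_Q$ calls of $Q$.

## 3 Algorithm

> **Algorithm 1: Reverse Sliding**
>
> **Parameters:** $\lambda,\delta>0$, $\pi\in(0,1]$, $K\in\mathbb N$. Set $x^0=w^0=0$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $\bar x^k=(1-\pi)x^k+\pi w^k$.
> 2. Starting from $\bar x^k$, use Lemma 2 to find $u^k$ with $\|P(u^k)+Q(w^k)+\lambda(u^k-\bar x^k)\|\le\delta$.
> 3. Draw $\xi_k\sim\mathrm{Bernoulli}(\pi)$ and set $g^k=P(u^k)+Q(w^k)+\frac{\xi_k}{\pi}\big(Q(u^k)-Q(w^k)\big)$.
> 4. Set $x^{k+1}=\bar x^k-g^k/\lambda$.
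> 5. Independently, set $w^{k+1}=x^{k+1}$ with probability $\pi$, and $w^{k+1}=w^k$ otherwise.
>
> **Output** the $u^k$ that minimizes $E_k=(1-\pi)\|u^k-x^k\|^2+\pi\|u^k-w^k\|^2$.

Here the monotone operator is frozen and the subproblem contains the non-monotone one. A smaller $\lambda$ gives longer outer steps and fewer calls of $Q$. For $\lambda<L_p$ the subproblem need not be monotone or satisfy the Minty condition. It remains solvable because it is strongly concave in $z$. The value $Q(w^k)$ is stored, so an iteration calls $Q$ at most $2\pi$ times on average. For $\pi=1$ the method is deterministic.

## 4 Convergence analysis

**Theorem 1.** *Let Assumptions 1 and 3 hold, let $q$ be $L_q$-smooth, and let $B\ge1$ and $1\le t\le L_p/L_q$. Run Algorithm 1 with*
$$
\lambda=2L_p/t,\qquad \delta=\varepsilon/13,\qquad K=\lceil\lambda^2D^2/\delta^2\rceil .
$$
*(a) For $\pi=1$ it reaches residual $\varepsilon$ with $O(\sqrt tA^2)$ calls of $P$ and $O(A^2/t^2)$ calls of $Q$.*

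*(b) For $\pi=tL_q/L_p$, with probability at least $3/4$, it does so with $O(\sqrt tA^2)$ calls of $P$ and $O(AB/t)$ calls of $Q$.*

Stopping when a budget is exhausted makes the pair in (b) achievable. The proof needs an inner solver whose cost is controlled by the distance to its output. We build it in two lemmas.

Suppose that $h(y,z)$ is $3$-smooth, $1$-strongly convex in $y$ and $\lambda$-strongly concave in $z$, with $\lambda\le1$. Let $y(z)$ minimize $h(\cdot,z)$, and put
$$
\underline h(z)=h(y(z),z),\qquad h^*=\max\underline h,\qquad \Gamma_h(y,z)=[h^*-\underline h(z)]+[h(y,z)-\underline h(z)].
$$
The map $y(\cdot)$ is $3$-Lipschitz and $\nabla\underline h(z)=\nabla_zh(y(z),z)$. So $\underline h$ is $10$-smooth, and it is $\lambda$-strongly concave. Let $(\bar y,\bar z)$ be the saddle point of $h$. Strong convexity, the bound $h(\bar y,z)\le h^*$, and smoothness give
$$
\|y-y(z)\|^2+\|y(z)-\bar y\|^2\le2\Gamma_h(y,z),\qquad \|\nabla h(y,z)\|^2\lesssim\Gamma_h(y,z). \tag{1}
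$$

**Lemma 1.** *For any fixed $\vartheta>0$, from any starting point, $O(\lambda^{-1/2})$ gradient calls suffice to multiply $\Gamma_h$ by at most $\vartheta$.*

**Proof of Lemma 1.** We run an inexact version of Nesterov's accelerated method on $\underline h$. Start from $(y_0,z_0)$ with gap $\Gamma_0$. Put $v_0=z_0$, $\alpha_k=2/(k+2)$ and $\gamma=1/40$. At step $k$ set $\tilde z_k=(1-\alpha_k)z_k+\alpha_kv_k$. Obtain $y_{k+1}$ from $y_k$ by a fixed number of gradient steps on $h(\cdot,\tilde z_k)$ with stepsize $1/3$. Then set
$$
g_k=\nabla_zh(y_{k+1},\tilde z_k),\qquad z_{k+1}=\tilde z_k+\gamma g_k,\qquad v_{k+1}=v_k+\gamma g_k/\alpha_k .
$$
Write $h_k=h(y_{k+1},\tilde z_k)$, $e_{k+1}=\|y_{k+1}-y(\tilde z_k)\|$, $r_k=\|y_{k+1}-y(z_k)\|$ and $\Delta_k=h^*-\underline h(z_k)$.

We have $\underline h(\tilde z_k)\ge h_k-\frac32e_{k+1}^2$ and $\|g_k-\nabla\underline h(\tilde z_k)\|\le3e_{k+1}$. Smoothness of $\underline h$ and Young's inequality therefore give
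$$
\underline h(z_{k+1})\ge h_k+\tfrac{3\gamma}4\|g_k\|^2-2e_{k+1}^2 .
$$
For every $z$, strong convexity in $y$ and concavity in $z$ give
$$
\underline h(z)+\tfrac12\|y_{k+1}-y(z)\|^2\le h_k+\langle g_k,z-\tilde z_k\rangle .
$$
Use this at $z_k$ and $\bar z$ with weights $1-\alpha_k$ and $\alpha_k$, and expand $\|v_{k+1}-\bar z\|^2$. This yields
$$
\Delta_{k+1}\le(1-\alpha_k)\Delta_k+\frac{\alpha_k^2}{2\gamma}\big(\|v_k-\bar z\|^2-\|v_{k+1}-\bar z\|^2\big)-\frac{1-\alpha_k}2r_k^2-\frac\gamma4\|g_k\|^2+2e_{k+1}^2. \tag{2}
$$

Each gradient step contracts the distance to $y(\tilde z_k)$ by $2/3$. Hence $e_1^2\le2\Gamma_0$, and for any fixed $\eta>0$ a constant number of steps ensures
$$
e_{k+1}\le\eta\|y_{k+1}-y_k\|\le\eta\big(e_k+3\gamma\|g_{k-1}\|+r_k\big)\qquad(k\ge1).
$$
For $k\ge1$ we have $1-\alpha_k\ge1/3$ and $\alpha_{k-1}\le\frac32\alpha_k$. For small $\eta$, squaring and summing thus gives
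$$
3\sum_{k<m}\frac{e_{k+1}^2}{\alpha_k^2}\le O(\Gamma_0)+\sum_{k<m}\frac1{\alpha_k^2}\Big(\frac{1-\alpha_k}2r_k^2+\frac\gamma8\|g_k\|^2\Big).
$$
Divide (2) by $\alpha_k^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_k)\alpha_k^{-2}\le\alpha_{k-1}^{-2}$. We obtain
$$
\Delta_m+e_m^2+\|g_{m-1}\|^2\lesssim\frac{\|z_0-\bar z\|^2+\Gamma_0}{m^2}\lesssim\frac{\Gamma_0}{\lambda m^2}.
$$
Finally, $\Gamma_h(y_m,z_m)\le\Delta_m+\frac32(e_m+3\gamma\|g_{m-1}\|)^2$. So $m=O(\lambda^{-1/2})$ suffices. $\square$

**Lemma 2.** *Let $f$ be $\ell$-smooth and $\lambda$-strongly concave in $z$, and let $\Phi=\max_zf(\cdot,z)$ be bounded below. From any point $x$, a deterministic method finds $u$ with $\|\nabla f(u)\|\le\delta$. Its number of gradient calls is*
$$
O\Big(\sqrt{\ell/\lambda}\,\big(\ell/\lambda+\ell^2\|u-x\|^2/\delta^2\big)\Big).
$$

**Proof of Lemma 2.** Rescale so that $\ell=1$, and put $u_0=x$. Given $u_i=(y_i,z_i)$, stop if $\|\nabla f(u_i)\|\le\delta$. Otherwise obtain $u_{i+1}$ by applying Lemma 1, from $u_i$, to $h_i=f+\|y-y_i\|^2$. Write
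$$
G_i=\Gamma_{h_i}(u_i),\qquad G_i'=\Gamma_{h_i}(u_{i+1})\le\vartheta G_i,\qquad r_i=\|y_{i+1}-y_i\| .
$$
Consecutive objectives differ by an affine function:
$$
h_{i+1}-h_i=-r_i^2+2\langle y_i-y_{i+1},\,y-y_{i+1}\rangle .
$$
By (1), both the $y$-part of the saddle point of $h_i$ and the minimizer of $h_i(\cdot,z_{i+1})$ lie within $O(\sqrt{G_i'})$ of $y_{i+1}$. Evaluating $\max_zh_{i+1}$ at the first, and using strong convexity around the second, we get
$$
h_{i+1}^*\le h_i^*-r_i^2+O\big(r_i\sqrt{G_i'}\big),\qquad
\underline h_{i+1}(z_{i+1})\ge\underline h_i(z_{i+1})-3r_i^2-O\big(r_i\sqrt{G_i'}\big).
$$
Also $h_{i+1}(u_{i+1})=h_i(u_{i+1})-r_i^2$, so $G_{i+1}\le G_i'+4r_i^2+O(r_i\sqrt{G_i'})$. For small $\vartheta$ it follows that
$$
h_{i+1}^*+G_{i+1}/8\le h_i^*+O(G_i')\le h_i^*+G_i/16 .
$$
Before termination, (1) gives $G_i\gtrsim\|\nabla f(u_i)\|^2>\delta^2$. So $h_i^*+G_i/8$ drops by $\Omega(\delta^2)$ at each step. Since $h_i^*\ge\inf\Phi$, the method stops at some $u=u_I$, and
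$$
I\delta^2\lesssim h_0^*-h_I^*+G_0/8 .
$$

Put $\mathcal E=\|u-x\|^2+\delta^2/\lambda$. Smoothness at $u$ gives $|f(x)-f(u)|+\|\nabla f(x)\|^2\lesssim\mathcal E$. Strong concavity gives $h_0^*\le\Phi(y_I)+\|u-x\|^2\le f(u)+\mathcal E$. For $i\in\{0,I\}$, strong convexity gives
$$
h_i^*\ge\underline h_i(z_i)\ge f(u_i)-\tfrac12\|\nabla f(u_i)\|^2\ge f(u)-O(\mathcal E).
$$
Hence $G_0\lesssim\mathcal E$ and $I\lesssim\mathcal E/\delta^2$. Each step costs $O(\lambda^{-1/2})$ calls. $\square$

**Proof of Theorem 1.** In both cases $L_q\le\pi\lambda/2$. The operator in line 2 is $\mathsf Ff_k$, where
$$
f_k(y,z)=p(y,z)+\langle\nabla q(w^k),(y,z)\rangle+\tfrac\lambda2\|y-\bar y^k\|^2-\tfrac\lambda2\|z-\bar z^k\|^2 .
$$
This function is $3L_p$-smooth and $\lambda$-strongly concave in $z$. At $u=(y,z^*)$, Assumption 1 gives
$$
\langle\nabla_yf_k(u),y-y^*\rangle\ge\langle Q(w^k)-Q(u)+\lambda(u-\bar x^k),\,u-x^*\rangle .
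$$
The right side is positive for large $\|y\|$ because $\lambda>L_q$. So $f_k(\cdot,z^*)$ is bounded below, and Lemma 2 applies.

The function $x\mapsto\|x-x^*\|^2-\|x-u^k\|^2$ is affine with gradient $2(u^k-x^*)$. Therefore
$$
\|x^{k+1}-x^*\|^2=(1-\pi)\|x^k-x^*\|^2+\pi\|w^k-x^*\|^2-E_k+\|x^{k+1}-u^k\|^2-\tfrac2\lambda\langle g^k,u^k-x^*\rangle .
$$
Let $\mathbb E_k$ denote expectation over the two coins of iteration $k$. Since $\mathbb E_kg^k=R(u^k)$, the inner product has nonnegative mean. Lines 2–4 give
$$
\mathbb E_k\|x^{k+1}-u^k\|^2\le\frac{2\delta^2}{\lambda^2}+\frac{2L_q^2}{\pi\lambda^2}\|u^k-w^k\|^2\le\frac{2\delta^2}{\lambda^2}+\frac{E_k}2 .
$$
Thus $\mathcal V_k=(1-\pi)\|x^k-x^*\|^2+\|w^k-x^*\|^2$ satisfies $\mathbb E_k\mathcal V_{k+1}\le\mathcal V_k-E_k/2+2\delta^2/\lambda^2$. Summing gives
$$
\mathbb E\sum_{k<K}E_k\le4D^2+4K\delta^2/\lambda^2\le8K\delta^2/\lambda^2 .
$$
With probability at least $7/8$, and surely if $\pi=1$, we have $\sum_kE_k\le64K\delta^2/\lambda^2\lesssim D^2$. In that event the output satisfies
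$$
\|R(u^k)\|\le\delta+\lambda\|u^k-\bar x^k\|+L_q\|u^k-w^k\|\le\delta+\tfrac32\lambda\sqrt{E_k}\le13\delta=\varepsilon,
$$
where we used $\|u^k-\bar x^k\|^2\le E_k$. In the same event, Lemma 2 and $K\asymp A^2/t^2$ bound the number of $P$ calls by
$$
O\Big(\sqrt t\,\big(Kt+L_p^2\textstyle\sum_kE_k/\delta^2\big)\Big)=O(\sqrt tA^2).
$$
The expected number of $Q$ calls is at most $1+2\pi K$. Eight times this number is exceeded with probability at most $1/8$, and never if $\pi=1$. $\square$

**Remark 1.** If there is no block $z$, gradient descent can replace Lemma 2. Each step lowers $f$ by at least $\delta^2/(2\ell)$, while $f(x)-f(u)\le\delta\|u-x\|+\frac\ell2\|u-x\|^2$. The cost is then $O(1+\ell^2\|u-x\|^2/\delta^2)$, and $t=L_p/L_q$ gives the budgets $O(A^2)$ and $O(B^2)$ together. So minimization has no trade-off. The next section shows that a concave block creates one.

## 5 Lower bounds

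**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If $L_q\le L_p$ and $B\ge C$, then every pair achievable under Assumptions 1–3 satisfies*
$$
N_P\ge cA^2,\qquad N_Q\ge cB^2,\qquad N_P^2N_Q\ge cA^5B .
$$
*If also $B^2\ge CA$ and the pair is achievable deterministically, then $N_P^4N_Q\ge cA^{10}$.*

We first reduce the theorem to the construction of certain chains, and then build them. Throughout, $\mu=L_q/L_p=B/A$. Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\beta(t)=1-\sigma(|t|)$.

### 5.1 Reduction to chains

A *model* is a pair $(p,q)$ in which $p$ is $O(1)$-smooth and concave in $z$, while $q$ is $O(\mu)$-smooth and independent of $z$. The implied constants are the largest ones that occur in the constructions below.

Choose $\rho\ge1$ with $|p(0)|+\rho\|\nabla p(0)\|\le\rho^2$ and $|q(0)|+\rho\|\nabla q(0)\|\le\mu\rho^2$. Let $U,V$ have orthonormal columns in $\mathbb R^d$, and put $W(y)=(\|y\|-\rho/2)_+^2$. On $\mathbb R^d\times\mathbb R^d$ define
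$$
\begin{aligned}
\tilde p(y,z)&=\beta(\|y\|/\rho)\,\beta(\|z\|/\rho)\,p(U^\top y,V^\top z)+C_1\big(W(y)-W(z)\big)-C_1\mu\|y\|^2,\\
\tilde q(y)&=\beta(\|y\|/\rho)\,q(U^\top y)+C_1\mu\|y\|^2 .
\end{aligned}
$$
Write $R=\mathsf F(p+q)$ and $\tilde R=\mathsf F(\tilde p+\tilde q)$.

**Lemma 3.** *For suitable absolute constants $C_1,C_0$, the function $\tilde p$ is $C_0$-smooth and concave in $z$, and $\tilde q$ is $C_0\mu$-smooth and convex. Suppose that $R$ has a Minty point of norm at most $\rho/4$. Then $\tilde R$ has one of the same norm, and*
$$
\|\tilde R(y,z)\|\le\tfrac1{15}\quad\Longrightarrow\quad\|y\|,\|z\|\le\rho\ \text{ and }\ \|R(U^\top y,V^\top z)\|<\tfrac12 .
$$

**Proof of Lemma 3.** By the product rule, the two cut-off products are $O(1)$-smooth and $O(\mu)$-smooth respectively, with gradients of norm $O(\rho)$. This gives the smoothness bounds and, for large $C_1$, the convexity of $\tilde q$. The function $W$ is convex, and $\nabla^2W(z)\succeq I$ for $\|z\|\ge\rho$. For $\|z\|<\rho$ the first product is concave in $z$. So $\tilde p$ is concave in $z$ for large $C_1$.

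Let $x^*$ be the image of the Minty point under $(U,V)$, and put $Z(x)=C_1(\nabla W(y),\nabla W(z))$. If $\nabla W(y)\ne0$, then it is a positive multiple of $y$ and $\|y\|\ge2\|x^*\|$. Hence $\langle\nabla W(y),y-y^*\rangle\ge\frac12\|\nabla W(y)\|\|y\|$, and likewise for $z$. The longer block carries at least $1/\sqrt2$ of both $\|Z(x)\|$ and $\|x\|$. Also $\|x-x^*\|\le\frac32\|x\|$ when $Z(x)\ne0$. Thus
$$
\langle Z(x),x-x^*\rangle\ge\tfrac16\|Z(x)\|\,\|x-x^*\| .
$$

If $\|y\|>\rho$ or $\|z\|>\rho$, then $\|Z\|\ge C_1\rho$ and $\|\tilde R-Z\|=O(\rho)$, uniformly in $C_1$. For large $C_1$, the Minty inequality holds there and $\|\tilde R\|\ge1$.

Otherwise $\tilde R-Z$ is the embedded copy of $R$. The Minty inequality holds again, and the last display gives $\|\tilde R\|\ge\|Z\|/6$. So $\|R(U^\top y,V^\top z)\|\le7\|\tilde R\|$. $\square$

Rescaling the variables and functions changes neither $A,B$ nor the numbers of calls. We may therefore assume
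$$
L_p=C_0,\qquad L_q=C_0\mu,\qquad\varepsilon=1/15,\qquad D=A/(15C_0),
$$
and we always take $\rho\ge4D$.

Now partition the coordinates of a model into possibly empty blocks $\mathcal P_1,\dots,\mathcal P_M,\mathcal Q_1,\dots,\mathcal Q_N$, and fix $\nu\in(0,1]$. Let $\mathcal O_{ij}$ be the open set on which all coordinates outside $\mathcal P_{\le i}\cup\mathcal Q_{\le j}$ have absolute value below $\nu$. The model is an *$(M,N)$-chain* if, for all $0\le i<M$ and $0\le j<N$, on $\mathcal O_{ij}$:

- $p$ depends only on the coordinates in $\mathcal P_{\le i+1}\cup\mathcal Q_{\le j}$;
- $q$ depends only on the coordinates in $\mathcal P_{\le i}\cup\mathcal Q_{\le j+1}$.

For $y\in\mathbb R^d$ put $\hat y=y$ if $\|y\|\le2\rho$, and $\hat y=0$ otherwise. We regard a method as defined, within its budgets, on every sequence of answers.

**Lemma 4.** *Run a deterministic method with $N_P<M$ and $N_Q<N$ on the pair $(\tilde p,\tilde q)$ built from an $(M,N)$-chain, with $U,V$ independent and uniformly random. For all large $d$, independently of the method, the following holds with probability at least $3/4$: every query and the output satisfy $(U^\top\hat y,V^\top\hat z)\in\mathcal O_{M-1,N-1}$.*

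**Proof of Lemma 4.** Consider an auxiliary run. After $i$ calls of $P$ and $j$ calls of $Q$, answer a call of $P$ as if all columns outside $\mathcal P_{\le i+1}\cup\mathcal Q_{\le j}$ were zero. Answer a call of $Q$ in the same way with $\mathcal P_{\le i}\cup\mathcal Q_{\le j+1}$.

The point chosen at this stage is a function of the columns in $\mathcal P_{\le i}\cup\mathcal Q_{\le j}$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-m$, where $m$ is the number of model coordinates. By Chebyshev's inequality, its inner product with $\hat y$ or $\hat z$, as appropriate, reaches $\nu$ in absolute value with probability at most $4\rho^2/(\nu^2(d-m))$. There are at most $m(M+N)$ such events. So for large $d$, with probability at least $3/4$, every point satisfies $(U^\top\hat y,V^\top\hat z)\in\mathcal O_{ij}$ at its stage.

In this event all auxiliary answers are correct. Indeed, at each query either the relevant cut-off vanishes in a neighbourhood or the chain property applies. For $Q$ only the block $y$ matters. Hence the true and auxiliary runs coincide. $\square$

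Fixing the seed of a randomized method and averaging, we obtain from Lemmas 3 and 4:

> $(\star)$ If an $(M,N)$-chain has a Minty point of norm at most $D$, and $\|R\|\ge1/2$ on $\mathcal O_{M-1,N-1}$, then every achievable pair has $N_P\ge M$ or $N_Q\ge N$.

### 5.2 The basic chain

For $\Lambda\ge1$ define
$$
g(t)=-\int_{-\infty}^t\beta(u/2)\,du,\qquad\omega_\Lambda(t)=-\int_0^t\sigma(|u|)\big(1-\sigma(u/\Lambda-3)\big)\,du,\qquad\omega=\omega_1 .
$$
Both functions are nonincreasing and $O(1)$-smooth. The function $g$ is bounded and nonpositive, with $g'=-1$ on $[-2,2]$ and $g'=0$ on $[4,\infty)$. The derivative $\omega_\Lambda'$ vanishes on $[-1,1]\cup[5\Lambda,\infty)$ and equals $-1$ on $(-\infty,-2]\cup[2,4\Lambda]$.

The link $\phi(u,t)=\sigma(u)g(t)+\omega(t)$ is $O(1)$-smooth and vanishes on $[-1,1]^2$. Each partial derivative is nonpositive and vanishes when its own argument is at least $5$. Moreover,
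$$
\partial_t\phi(u,t)\le-1\qquad\text{if }u\ge2\text{ and }t\le4. \tag{3}
$$
Let $G_N(w)=\sum_{i=1}^N\phi(w_{i-1},w_i)$ with $w_0=3$. Each coordinate occurs in at most two terms, so $G_N$ is $O(1)$-smooth. Every term of $\langle\nabla G_N(w),w-6\mathbf 1\rangle$ is nonnegative. Applying (3) at the first $i\ge1$ with $w_i\le4$ gives
$$
\|\nabla G_N(w)\|\ge1\quad\text{and}\quad\langle\nabla G_N(w),w-6\mathbf 1\rangle\ge2\qquad\text{if }w_N\le4. \tag{4}
$$

Apply $(\star)$ to the models $(G_M,0)$ and $(0,\mu^{-1}G_N(\mu\,\cdot))$. Use singleton blocks for the nonzero function and arbitrarily many empty blocks for the other. The Minty points have norms $6\sqrt M$ and $6\sqrt N/\mu$. For $B\ge C$ this proves
$$
N_P\ge cA^2,\qquad N_Q\ge cB^2. \tag{5}
$$
This step is essentially known: $G_N$ is a variant of the chains in [13], and a chain of this type is shown to be quasar-convex in [18].

### 5.3 The delayed chain

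We now make each link cost $n+1$ calls, at the price of violating the Minty inequality by at most $4n^2$ in total.

Let $s(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Then $0\le s'\le1$, $s(t)\le t^2/2$ and $ts'(t)\le2s(t)$. We will use the following fact:
$$
S\ge0\text{ is }L\text{-smooth and }m>0\quad\Longrightarrow\quad m\,s(2-S/m)\text{ is }5L\text{-smooth}. \tag{6}
$$
Indeed, the gradient is $-s'(2-S/m)\nabla S$. The scalar factor varies only where $S\le2m$, and there $\|\nabla S\|^2\le2LS\le4Lm$.

We also need a version of the product $uz$ that is flat near the origin. Put $k(t)=s(|t|-1)$ and
$$
H(u,z)=uz\big(1-\beta(u)\beta(z)\big)+C_2\big(k(u)-k(z)\big),\qquad H_\nu(u,z)=4\nu^2H\Big(\frac u{2\nu},\frac z{2\nu}\Big).
$$
For a large absolute $C_2$, the function $H_\nu$ is $O(1)$-smooth, is concave in $z$, vanishes on $[-2\nu,2\nu]^2$, and satisfies
$$
u\,\partial_uH_\nu-z\,\partial_zH_\nu\ge0,\qquad|\partial_zH_\nu-u|\le C\nu. \tag{7}
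$$
It suffices to check the corresponding statements for $H$. The second $z$-derivative of its first term is bounded and vanishes unless $1<|z|<2$, where $k''=1$. This gives concavity. The first term contributes $O(|\beta'(u)|+|\beta'(z)|)$ to $u\partial_uH-z\partial_zH$, and the second contributes $C_2(uk'(u)+zk'(z))$. The latter dominates because $|\beta'(t)|\lesssim tk'(t)$. Finally, $H-uz$ has a bounded Lipschitz gradient.

Fix integers $n,T\ge1$ and a real $\Lambda\ge n$. For each $j\le T$ take minimized coordinates $a_j,y_{j1},\dots,y_{j,n-1},b_j$ and maximized coordinates $z_{j1},\dots,z_{jn}$. Take also a vector $w$ of minimized coordinates, whose last entry is called $v$. Put
$$
b_0=3,\qquad y_{j0}=\frac{a_j}{\sqrt n},\qquad y_{jn}=\frac{b_j}{\sqrt n},\qquad\Delta_{ji}=y_{j,i-1}-y_{ji},\qquad\tau(t)=\tfrac52+s(t-2).
$$
The function $\tau$ is convex, $\tau(t)\ge t$, and $\tau(6)=6$. Define
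$$
S=\sum_js\big(a_j-\tau(b_j)\big)+2n^2\sigma(v/\Lambda),
$$
$$
p_0=\sum_j\big[\phi(b_{j-1},a_j)+\omega(b_j)\big]+n^2s\big(2-S/n^2\big)+\sum_{j,i}H_\nu(\Delta_{ji},z_{ji}). \tag{8}
$$
The last sum passes information slowly from $a_j$ to $b_j$. Meanwhile the middle term keeps pushing $a_j$ forward, so the primal residual stays large. For small $v$, this push switches off only after the dual residual has become large.

By (6), $p_0$ is $O(1)$-smooth uniformly in $n,T,\Lambda,\nu$. It is concave in $z$. Order its coordinates into $M=(n+1)T$ blocks $\mathcal P_i$:
$$
\{a_1\},\ \{z_{11},y_{11}\},\ \dots,\ \{z_{1n},b_1\},\ \{a_2\},\ \dots,\ \{z_{Tn},b_T\}.
$$
Partition $w$ into blocks $\mathcal Q_j$ in any way with $v\in\mathcal Q_N$. Then $p_0$ has the chain property. Each term $\phi$ or $H_\nu$ involves at most two consecutive blocks and, apart from the first link, vanishes when both are small. A small $b_j$ gives $\omega(b_j)=0$ and $\tau(b_j)=5/2$. A small $a_j$ gives $s(a_j-\tau(b_j))=0$, and a small $v$ gives $\sigma(v/\Lambda)=0$.

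Let $e_j$ have entries $1$ at $a_j,b_j$, entries $n^{-1/2}$ at $y_{j1},\dots,y_{j,n-1}$, and zeros elsewhere. These vectors are orthogonal, $\|e_j\|^2\le3$, and translation by $e_j$ preserves all the differences $\Delta$. Let $x^\circ$ be $6\sum_je_j$ with all entries of $w$ set to $6\Lambda$.

Call a function $f(a,b,w)$ *forward* if each partial derivative is nonpositive, and vanishes once its coordinate is at least the corresponding entry of $x^\circ$. For such $f$, every term of $\langle\nabla f(x),x-x^\circ\rangle$ is nonnegative. The first sum in (8) is forward.

**Lemma 5.** *Let $f$ be forward, $R=\mathsf F(p_0+f)$ and $\chi=s'(2-S/n^2)\in[0,1]$. Take $\nu=c/\sqrt{nT}$ with $c$ small. Then:*

*(a) $\langle R,e_j\rangle\le0$ always, and $\langle R,e_j\rangle\le-\chi$ if $b_{j-1}\ge2$ and $b_j\le4$.*

*(b) $\langle R(x),x-x^\circ\rangle\ge\langle\nabla f(x),x-x^\circ\rangle-4n^2\chi$, and $\chi=0$ if $v\ge2\Lambda$.*

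*(c) $\|R\|\ge1/2$ if $b_T\le1$ and $v\le1$.*

**Proof of Lemma 5.** (a) The last sum in (8) is constant along $e_j$. The forward terms contribute nonpositively. The middle term contributes
$$
-\chi\,s'\big(a_j-\tau(b_j)\big)\big(1-\tau'(b_j)\big)\le0 .
$$
Now let $b_{j-1}\ge2$ and $b_j\le4$. If $a_j\le4$, use (3). If $b_j\in[2,4]$, use $\omega'(b_j)=-1$. Otherwise $a_j>4$ and $b_j<2$, and the displayed contribution equals $-\chi$.

(b) The first sum in (8) contributes nonnegatively. So does the last, by (7), since $\Delta$ and $z$ vanish at $x^\circ$. Put $\xi_j=a_j-\tau(b_j)$. Convexity of $\tau$ and $\tau(6)=6$ give
$$
(a_j-6)-\tau'(b_j)(b_j-6)\le\xi_j .
$$
Also $\sigma'(v/\Lambda)(v-6\Lambda)\le0$. Hence $\langle\nabla S,x-x^\circ\rangle\le\sum_j\xi_js'(\xi_j)\le2S$, and the middle term contributes at least $-2\chi S$. If $\chi>0$, then $S<2n^2$, which also forces $v<2\Lambda$.

(c) If $S\le n^2$, then $\chi=1$. Part (a), at the first $j\ge1$ with $b_j\le3$, gives $\|R\|\ge1/\sqrt3$. Otherwise, since $\sigma(v/\Lambda)=0$ and $\tau(t)\ge t$,
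$$
n^2<S\le\frac12\sum_j(a_j-b_j)^2=\frac n2\sum_j\Big(\sum_i\Delta_{ji}\Big)^2\le\frac{n^2}2\|\Delta\|^2 .
$$
Then (7) gives $\|R\|\ge\|\nabla_zp_0\|\ge\sqrt2-C\nu\sqrt{nT}\ge1$. $\square$

### 5.4 Randomized methods

Here the violation in Lemma 5(b) is repaired by a second chain, placed in $q$.

**Lemma 6.** *Let $B\ge C$, and let $n\ge1$ be an integer with $n^2\le A/B$. Every achievable pair has $N_P\ge cnA^2$ or $N_Q\ge cAB/n^2$.*

**Proof of Lemma 6.** Take $w\in\mathbb R^N$, $\mathcal Q_j=\{w_j\}$, and
$$
\Lambda=n/\sqrt\mu,\qquad p=p_0,\qquad q(w)=2n^2G_N(w/\Lambda).
$$
The function $q$ is forward and $O(\mu)$-smooth, and $(p,q)$ is an $(M,N)$-chain. If $\chi>0$, then $w_N<2\Lambda$, and (4) gives $\langle\nabla q,x-x^\circ\rangle\ge4n^2$. By Lemma 5(b), $x^\circ$ is a Minty point. Its norm satisfies
$$
\|x^\circ\|^2\le108T+36Nn^2/\mu .
$$
This is at most $D^2$ for $T=\lfloor D^2/216\rfloor$ and $N=\lfloor\mu D^2/(72n^2)\rfloor$. Since $AB/n^2\ge B^2$ is large, $T\asymp A^2$ and $N\asymp AB/n^2$. Now apply Lemma 5(c) and $(\star)$. $\square$

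### 5.5 Deterministic methods

Against a deterministic method the repair can be chosen after the run. We make $q$ invisible at every point where $Q$ was called, and move the Minty point to handle those places.

**Lemma 7.** *Let $B^2\ge CA$, and let $n\ge1$ be an integer with $n^2\le A/B$. Every deterministically achievable pair has $N_P\ge cnA^2$ or $N_Q\ge cA^2/n^4$.*

**Proof of Lemma 7.** Let $w$ consist of the single coordinate $v$, and put $p=p_0+\sum_j\omega(b_j)$. Define
$$
\iota_j(b)=\sigma(b_{j-1}-1)\,\sigma(5-b_j).
$$
This is positive only if $b_{j-1}>2$ and $b_j<4$. It equals $1$ if $b_{j-1}\ge3\ge b_j$. For $J\subseteq\{1,\dots,T\}$ and a small absolute $c_1\in(0,1]$, put
$$
\Lambda=\frac{n^2}{c_1\mu},\qquad\psi_J=s\Big(2-2\sum_{j\in J}\iota_j\Big),\qquad q_J=c_1\mu\big[\psi_J(b)\,g(v)+\omega_\Lambda(v)\big].
$$
By (6), $\psi_J$ is $O(1)$-smooth. It takes values in $[0,3/2]$, so its gradient is bounded. Hence $q_J$ is $O(\mu)$-smooth.

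The derivative $\partial_{b_j}q_J$ is $O(c_1)$ and vanishes unless $b_j\in[2,4]$, where $\omega'(b_j)=-1$. The derivative $\partial_vq_J$ is nonpositive and vanishes for $v\ge5\Lambda$. So $f=\sum_j\omega(b_j)+q_J$ is forward for small $c_1$, and Lemma 5 applies to $R=\mathsf F(p+q_J)$.

We claim that $x_J=x^\circ+4n^2\sum_{j\in J}e_j$ is a Minty point. By Lemma 5(b),
$$
\langle R(x),x-x_J\rangle\ge\langle\nabla f(x),x-x^\circ\rangle+4n^2\sum_{j\in J}\langle-R(x),e_j\rangle-4n^2\chi .
$$
The first two terms are nonnegative, so we may assume $\chi>0$, and hence $v<2\Lambda$. If $\iota_j>0$ for some $j\in J$, the second term is at least $4n^2\chi$ by Lemma 5(a). Otherwise $\psi_J=3/2$ and $\partial_vf\le-c_1\mu$, so the first term is at least $4c_1\mu\Lambda=4n^2$. This proves the claim.

Next,
$$
\|x_J\|\le\sqrt{108T}+6\Lambda+4n^2\sqrt{3|J|}.
$$
Take $T=\lfloor D^2/972\rfloor\asymp A^2$. For large $C$ we have $\Lambda\le A^2/(c_1B^2)\le D/18$. So $\|x_J\|\le D$ whenever $|J|\le D^2/(432n^4)$.

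Suppose that a deterministic method has $N_P<M$ and $N_Q\le D^2/(432n^4)$. Take $N_Q$ empty blocks $\mathcal Q_j$ followed by $\{v\}$, so that $(p,0)$ is an $(M,N_Q+1)$-chain. Choose one $\rho$ valid for all the finitely many $J$. By Lemma 4, which does not use the Minty condition, we can fix $U,V$ for which its conclusion holds for the run on the model $(p,0)$.

At each call of $Q$ with $\|y\|\le2\rho$, the model coordinates satisfy $|b_T|<1$ and $|v|<1$. Put into $J$ the first $j\ge1$ with $b_j\le3$. Then $|J|\le N_Q$. At each of these calls some $\iota_j$ with $j\in J$ equals $1$, so $q_J$ and $\nabla q_J$ vanish there. At the other calls of $Q$ the cut-off vanishes in a neighbourhood.

Replacing $(p,0)$ by $(p,q_J)$ therefore changes no answer and does not change the output. The new instance satisfies Assumptions 1–3. By Lemmas 3 and 5(c), the output has residual above $\varepsilon$. $\square$

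### 5.6 The trade-off

**Proof of Theorem 2.** Take one constant $c$ that is valid in (5) and in Lemmas 6 and 7. Let $n$ be the least integer with $cnA^2>N_P$. By (5), $n\le2N_P/(cA^2)$.

If $n^2\le A/B$, Lemma 6 gives $N_Q\ge cAB/n^2$. If $n^2>A/B$, the same bound follows from $N_Q\ge cB^2$. Hence $N_P^2N_Q\ge c^3A^5B/4$.

In the deterministic case, Lemma 7 and (5) give $N_Q\ge cA^2/n^4$ in the same two cases. Hence $N_P^4N_Q\ge c^5A^{10}/16$. $\square$

Conversely, a pair that satisfies the randomized or deterministic conditions with large enough constants is achievable by a method of that type. Apply Theorem 1 with $t=\min\{(N_P/(CA^2))^2,\,A/B\}$.

**Corollary 1.** *Let one call of $Q$ cost as much as $\kappa$ calls of $P$. Under the corresponding hypotheses of Theorem 2, the least achievable value of $N_P+\kappa N_Q$ is of order*
$$
\kappa^{1/3}L_p^{5/3}L_q^{1/3}D^2/\varepsilon^2\quad\text{for randomized methods, if }L_p/L_q\le\kappa\le(L_p/L_q)^{5/2},
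$$
$$
\kappa^{1/5}L_p^2D^2/\varepsilon^2\quad\text{for deterministic methods, if }1\le\kappa\le(L_p/L_q)^{5/2}.
$$

**Proof.** For the upper bounds, take $t=(\kappa L_q/L_p)^{2/3}$ and $t=\kappa^{2/5}$ in Theorem 1. For the lower bounds, note that $N_P+\kappa N_Q$ is at least both $(\kappa N_P^2N_Q)^{1/3}$ and $(\kappa N_P^4N_Q)^{1/5}$. $\square$

Theorem 1 does not use monotonicity of the operator with the smaller constant. Exchanging the names of $P$ and $Q$ in both theorems therefore gives the price of weakening the monotonicity assumption of [1] in the opposite regime.

**Corollary 2.** *Let $L_p\le L_q$ and $\varepsilon\le cL_pD$, and let Assumption 1 hold. Let $p$ be any $L_p$-smooth function, and let $q$ be $L_q$-smooth and only concave in $z$. Then $O(L_p^2D^2/\varepsilon^2)$ calls of $P$ still suffice. With this budget for $P$, the optimal dimension-independent number of $Q$ calls is of order $L_q^{5/2}L_p^{-1/2}D^2/\varepsilon^2$, for both deterministic and randomized methods.*

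**Remark 2.** The hard instances have large dimension, so Theorem 2 does not constrain budgets that grow with the dimension. The deterministic curve is proved optimal for $\varepsilon\le cL_q^2D/L_p$. We do not determine it between this accuracy and $cL_qD$.
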